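\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\biboptions{authoryear}

\def\S{\mathcal{S}}
\def\X{\mathcal{X}}
\def\Dir{\mathcal{E}}
\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\Ind{\mathbb{I}}
\def\d{{\rm d}}
\def\eps{\varepsilon}
\def\qmax{Q^{\rm max}}
\def\Var{{\rm Var}}
\def\gap{{\rm Gap}}
\newcommand{\tv}[1]{\Vert #1\Vert_{\rm tv}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newproof{proofmain}{Proof of Theorem \ref{th: main}}

\begin{document}
\journal{}
\begin{frontmatter}

\title{Convergence rates of Rao and Teh's algorithm at the smallest uniformization rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rao and Teh's sampler for a hidden Markov jump process is known to be geometrically ergodic when the uniformization rate $\lambda$ exceeds $\qmax$, the largest intensity of leaving a state. We settle the remaining case $\lambda=\qmax$ for irreducible homogeneous processes with finitely many states and observation times. Either the sampler is reducible, or it is geometrically ergodic, or its total variation distance from the posterior after $m$ steps is $m^{-\alpha+o(1)}$ for almost every initial trajectory. The exponent $\alpha$ is rational and is given by a combinatorial formula. Every positive rational number occurs, already for birth and death processes with one partial observation. Outside the geometric case, the spectral gap for $\lambda>\qmax$ is $O(\lambda-\qmax)$.
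\end{abstract}

\end{frontmatter}

\section{Introduction}

The algorithm of \citet{RT13} samples the trajectory of a hidden Markov jump process (MJP) by adding virtual jumps to the current trajectory and redrawing the states on the resulting grid. It rests on uniformization \citep{Jensen}, which is valid for every rate $\lambda\geq\qmax$. The choice $\lambda=\qmax$ gives the smallest grids and the cheapest iterations.

\citet{MN15} proved that the algorithm is geometrically ergodic if $\lambda>\qmax$. In \citet{MN17} they extended this to inhomogeneous processes and to the state dependent thinning of \citet{RT12}. \citet{ZR} treated a version with unknown parameters. All these results require virtual jumps to have positive intensity in every state. For $\lambda=\qmax$, \citet[Section 3.2]{RT13} noted that irreducibility can fail, for instance when all states have the same intensity of leaving. We know of no other result about this case. In particular, it is natural to ask whether the strict inequality is needed only for irreducibility.

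We show that it is needed for more, and we determine what is true without it. For a finite irreducible homogeneous MJP observed at finitely many times, the sampler with $\lambda=\qmax$ is reducible, or geometrically ergodic, or converges from almost every trajectory at the rate $m^{-\alpha+o(1)}$ with a rational $\alpha$ (Theorem \ref{th: main}). The same holds for state dependent thinning in which any set of states gets no virtual jumps. For noiseless observations which include both endpoints, $\alpha$ is an integer that can be read off the shortest paths between the observed states (Theorem \ref{th: exact}). With partial observations $\alpha$ can be any positive rational, and the estimate of a posterior probability can have infinite asymptotic variance (Theorem \ref{th: all}). These examples need no ties between intensities. Finally, in the original range $\lambda>\qmax$, the spectral gap is either bounded away from zero or $O(\lambda-\qmax)$, depending on which case occurs at $\qmax$ (Theorem \ref{th: gap}).

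The slow trajectories are those that spend almost all their time in states without virtual jumps. We describe them by an energy landscape in which short intervals between jumps are expensive. The number $1/\alpha$ turns out to be the largest ratio of the depth of a trap to its energy. A ratio of this kind governs the optimal rate of simulated annealing on a finite set \citep{Catoni}, and bounding relaxation times by paths of least elevation goes back to \citet{HS}. Our upper bound uses weak Poincar\'e inequalities \citep{RW,ALPW}, together with a drift condition modelled on that of \citet{MN15,MN17}.

Sections \ref{sec:mjp} and \ref{sec:rao} describe the model and the algorithm. Section \ref{sec:main} contains the classification and its proof. Exponents are computed in Section \ref{sec:examples}, and Section \ref{sec:near} deals with $\lambda>\qmax$.

\section{Hidden Markov jump processes}\label{sec:mjp}

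Let $X$ be a homogeneous, right continuous MJP on a finite set $\S$ with $|\S|\geq2$. We scale time so that it runs over $[0,1]$. The initial distribution is $\nu$, and the intensities $Q(s,s')$, $s\neq s'$, are assumed throughout to be irreducible. Put $Q(s)=\sum_{s'\neq s}Q(s,s')$ and $\qmax=\max_sQ(s)$.

The data are fixed and enter through the likelihood
\begin{equation}\label{eq: obs}
 L(X)=\prod_{j=0}^kL_j(X(u_j)),\qquad 0=u_0<u_1<\cdots<u_k=1,
\end{equation}
where $L_j:\S\to[0,\infty)$. If an endpoint is not observed, the corresponding $L_j$ is constant. We assume that $L(X)>0$ with positive prior probability and write $\Pi$ for the posterior. The intervals $(u_{j-1},u_j)$ are called \emph{segments}. The set of jump times of $X$ is $J(X)$, and $[i:j]=\{i,\ldots,j\}$.

The scalar product $\langle\cdot,\cdot\rangle$, the norm $\Vert\cdot\Vert$ and $\Var$ refer to $L^2(\Pi)$, and $\Pi_G=\Pi(\cdot\mid G)$. Total variation distance is the supremum over events. The letters $c,C$ denote positive constants which may change from line to line. They depend on the model and on the objects fixed in a given argument, but not on test functions, on positions of jumps, or on $m$ and $\eps$.

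\section{Virtual jumps and Rao and Teh's algorithm}\label{sec:rao}

Fix numbers $R(s)\geq Q(s)$. Uniformization is the case $R\equiv\lambda$. We call $s$ \emph{lazy} if $R(s)>Q(s)$ and \emph{saturated} otherwise. For $R\equiv\qmax$ the saturated states are those with the largest intensity of leaving. Put $K(s,s')=Q(s,s')$ for $s\neq s'$ and $K(s,s)=R(s)-Q(s)$.

A \emph{grid} is a finite set $T=\{T_1<\cdots<T_N\}\subset(0,1)$ which contains no $u_j$. A \emph{skeleton} on it is a sequence $S=(S_0,\ldots,S_N)$ of states. The pair $(T,S)$ defines the trajectory $X$ which starts at $S_0$ and takes the value $S_i$ from $T_i$ until the next point of the grid. The point $T_i$ is a \emph{virtual jump} if $S_{i-1}=S_i$. Consider the probability density
\begin{equation}\label{eq: joint}
 p(T,S)\propto\nu(S_0)\prod_{i=1}^NK(S_{i-1},S_i)\,\exp\Big(-\int_0^1R(X(t))\,\d t\Big)L(X).
\end{equation}
Under \eqref{eq: joint} the trajectory has law $\Pi$. Given the trajectory, the virtual jumps form a Poisson process with intensity $R(X(t))-Q(X(t))$. Algorithm \ref{alg: RT} is the corresponding Gibbs sampler \citep{RT12,RT13}.

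\begin{algorithm}
\caption{Transition from $X$ to $X'$.}\label{alg: RT}
\begin{algorithmic}
\STATE (V) Draw a Poisson process $V$ with intensity $R(X(t))-Q(X(t))$ and put $T=J(X)\cup V$.
\STATE (S) Draw $S'$ from $p(S'\mid T)$.
\RETURN the trajectory $X'$ defined by $(T,S')$.
\end{algorithmic}
\end{algorithm}

Let $A$ be the transition kernel of the resulting chain $X_0,X_1,\ldots$ It is reversible, and $\langle f,Af\rangle=\Ex[\Ex(f(X)\mid T)^2]\geq0$. Its Dirichlet form is
\[
 \Dir(f)=\langle f,f-Af\rangle=\tfrac12\Ex(f(X)-f(X'))^2=\Ex\,\Var(f(X)\mid T),
\]
where the expectations are taken in stationarity.

We need some language for the combinatorial part of a transition. The \emph{type} of a grid is the vector $n=(n_1,\ldots,n_k)$ of its numbers of points in the segments. Grids of type $n$ form an open convex subset $\Delta_n$ of a Euclidean space. If $n=0$, this is a single point, of Lebesgue measure one. Whether $p(T,S)>0$ depends only on $(n,S)$, and if so we call $(n,S)$ \emph{admissible}. With one constant $C$ for all admissible pairs,
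\begin{equation}\label{eq: dens}
 C^{-|T|-1}\leq p(T,S)\leq p(T)\leq C^{|T|+1}.
\end{equation}

A \emph{pattern} is an admissible pair $\omega=(n,S)$ without virtual jumps. The trajectories with pattern $\omega$ form a copy $\Delta_\omega$ of $\Delta_n$. The state space $\X$ of the chain is the disjoint union of these sets. On each of them the density of $\Pi$ lies between two positive constants.

A \emph{move} is a triple $(n,S,S')$ with $(n,S)$ and $(n,S')$ admissible. It leads from the pattern left after removing the virtual jumps of $S$ to the pattern left after removing those of $S'$. We say that it \emph{inserts} the former points and then \emph{deletes} the latter. Points can be inserted only where the current state is lazy. Every move has a reverse, $(n,S',S)$. A \emph{route} is a finite sequence of consecutive moves. It is \emph{realized} from a trajectory $x$ by choosing positions for the inserted points. Almost surely, every run of the algorithm is a realization of a route.

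Two facts follow from \eqref{eq: dens} for each fixed move $(n,S,S')$.
\begin{itemize}
\item[(M1)] From any trajectory with the right pattern, the algorithm performs this move with density at least $c$ in the positions of the inserted points. In particular, $A(x,\{x\})$ is bounded below on each $\Delta_\omega$.
\item[(M2)] Writing $f(T,S)$ for the value of $f$ at the trajectory defined by $(T,S)$,
\[
 \int_{\Delta_n}(f(T,S)-f(T,S'))^2\,\d T\leq C\Dir(f).
\]
\end{itemize}

\section{Main result}\label{sec:main}

Irreducibility of the chain will be equivalent to the following condition.
\begin{itemize}
\item[(Irr)] For any patterns $\omega,\omega'$ there is a route from $\omega$ to $\omega'$ along which every jump of $\omega$ is deleted.
\end{itemize}

The points of a grid, together with the $u_j$, cut $[0,1]$ into intervals $I$, which we call \emph{gaps}. The gaps of a trajectory $x$ are those of $J(x)$. The gaps of a pattern are identified by their order. A \emph{weighting} of a pattern assigns a number $w_I\geq0$ to each gap, with at least one zero in every segment. Its \emph{energy} is $|w|=\sum_Iw_I$. Weights are carried along a route by two rules:
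\begin{itemize}
\item when insertions cut a gap, every piece inherits its weight;
\item when deletions merge gaps, the new gap gets the smallest of their weights.
\end{itemize}
The \emph{height} of a route is the largest energy met along it, including the initial energy and the energies after the insertions of each move. Let $B(\omega,w)$ be the infimum of the heights of routes from $\omega$ which carry $w$ to a zero weighting. Define
\begin{equation}\label{eq: kappa}
 \kappa=\sup_{\omega,\ w\neq0}\frac{B(\omega,w)-|w|}{|w|}.
\end{equation}
Informally, a gap of weight $w_I$ has length about $\eps^{w_I}$. Such trajectories have probability about $\eps^{|w|}$, and the chain needs about $\eps^{-(B-|w|)}$ steps to get rid of their short gaps. Both (Irr) and $\kappa$ depend only on the set of lazy states and on the supports of $Q$, $\nu$ and the $L_j$.

\begin{theorem}\label{th: main}
Let $\S$ be finite, $Q$ irreducible, the likelihood of the form \eqref{eq: obs}, and $R(s)\geq Q(s)$ for all $s$.
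\begin{itemize}
\item[(a)] If {\rm(Irr)} fails, there is a set $U$ with $0<\Pi(U)\leq1/2$ which the chain can neither enter nor leave.
\item[(b)] If {\rm(Irr)} holds and $\kappa=0$, there is $\gamma<1$ such that for every $X\in\X$,
\[
 \tv{A^m(X,\cdot)-\Pi}\leq C(1+|J(X)|)\gamma^m.
\]
\item[(c)] If {\rm(Irr)} holds and $\kappa>0$, then $\kappa$ is finite and rational, and for $\Pi$-almost every $X$,
\[
 \lim_{m\to\infty}\frac{\log\tv{A^m(X,\cdot)-\Pi}}{\log m}=-\alpha,\qquad\alpha=\frac1\kappa.
\]
\end{itemize}
\end{theorem}

The first two lemmas concern (Irr). Let $G_\delta$ be the set of trajectories whose gaps all have length at least $\delta$. These sets are compact and increase to $\X$ as $\delta\downarrow0$. We consider only $\delta$ for which $\Pi(G_\delta)>0$.

\begin{lemma}\label{lem: red}
Condition {\rm(Irr)} holds if all patterns are joined by routes and some route deletes all jumps of its initial pattern. If {\rm(Irr)} fails, a set $U$ as in (a) exists.
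\end{lemma}
\begin{proof}
The first claim follows by concatenating routes. Suppose that (Irr) fails. If two patterns are not joined, take the trajectories whose pattern is joined to the first of them, or the complement of this set.

Otherwise, call a jump of a pattern \emph{frozen} if no route deletes it. Some pattern has a frozen jump, for otherwise we could delete the jumps of any $\omega$ one after another and then go to any $\omega'$. Let $Z(x)$ be the set of times of the frozen jumps of $x$. If a move takes $x$ to $x'$, then $Z(x)\subseteq Z(x')$, and the reverse move gives equality. On the event $Z\neq\emptyset$, which has positive probability, $\min Z$ has a continuous law. So $U=\{x:Z(x)\cap[0,t]\neq\emptyset\}$ works for a suitable $t$. \qed
\end{proof}

\begin{lemma}\label{lem: small}
Assume {\rm(Irr)} and let $G=G_\delta$. For every sufficiently large $m_0$ there is $\beta>0$ such that $A^{m_0}(x,\cdot)\geq\beta\,\Pi_G$ for all $x\in G$.
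\end{lemma}
\begin{proof}
Write $x\to y$ if there are open neighbourhoods $O_x,O_y$ and $m\geq1$ such that $A^m(x',\d y')\geq c\,\d y'$ on $O_y$ for all $x'\in O_x$. This relation is transitive.

Suppose that a realization of a route leads from $x$ to $y$ and deletes all jumps of $x$. The initial and the inserted points are constrained only by strict inequalities, so they can be varied independently in small neighbourhoods. All jumps of $y$ are among the inserted points. Applying (M1) and integrating out the other inserted points gives $x\to y$. The reversed realization deletes all jumps of $y$, so $y\to x$ as well.

By (Irr), for every $x$ and every $\omega'$ there is therefore $y\in\Delta_{\omega'}$ with $x\to y\to x$. In particular $x\to x$. Hence ``$x\to y$ and $y\to x$'' is an equivalence relation with open classes. Each class meets every $\Delta_{\omega'}$, and these sets are connected, so there is only one class.

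Cover $G\times G$ by finitely many products $O_x\times O_y$. Since $A(x,\{x\})\geq c$ on $G$, the corresponding numbers of steps can be raised to any large common value. \qed
\end{proof}

We record a consequence of minorization. If $A^{m_0}(x,\cdot)\geq\beta\,\Pi_G$ for all $x$ in a set $F$, then by Jensen's inequality and $1-t^{m_0}\leq m_0(1-t)$ on $[0,1]$,
\begin{equation}\label{eq: local}
 \int_F(f-\Pi_Gf)^2\,\d\Pi\leq\frac1\beta\,\Ex(f(X_0)-f(X_{m_0}))^2\leq\frac{2m_0}{\beta}\Dir(f).
\end{equation}

Next we check that one lazy state is enough for the drift condition of \citet{MN15}. The passage from drift to \eqref{eq: lyap} is a discrete form of an argument of \citet{BBCG}. Put $W(x)=1+|J(x)|$ and $\X_h=\{x:|J(x)|\leq h\}$.

\begin{lemma}\label{lem: drift}
Assume {\rm(Irr)}. There are $q<1$ and $h$ such that $AW\leq qW+C\,\Ind_{\X_h}$. For all $g\in L^2(\Pi)$,
\begin{equation}\label{eq: lyap}
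 \Vert g\Vert^2\leq C\Dir(g)+C\int_{\X_h}g^2\,\d\Pi.
\end{equation}
\end{lemma}
\begin{proof}
Without a lazy state no jump could be deleted, so there is one, say $s^*$. Thus $K$ is primitive. By the Perron--Frobenius theorem there are $\chi>0$ and $i_0$ with $c\chi^i\leq K^i(s,s')\leq C\chi^i$ for all $s,s'$ and all $i\geq i_0$.

Fix $T$. Dropping the exponential factor from \eqref{eq: joint} changes the conditional probabilities of skeletons by a bounded factor. Drop it, and condition on the states at all $u_j$. Consider a segment with $N$ points and end states $s,s'$. If $i_0<i\leq N-i_0$, its $i$th point is virtual with probability at least
\[
 \frac{K^{i-1}(s,s^*)K(s^*,s^*)K^{N-i}(s^*,s')}{K^N(s,s')}\geq c.
\]
Hence $\Ex(|J(X')|\mid T)\leq(1-c)|T|+2ki_0$. Since $\Ex(|V|\mid X)\leq\max_sR(s)$, we get $AW\leq(1-c)W+C$. This gives the first claim with $q=1-c/2$ and $h$ large.

Now use reversibility and
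\[
 2g(x)g(y)\leq g(x)^2\frac{W(y)}{W(x)}+g(y)^2\frac{W(x)}{W(y)}
\]
to obtain $\langle g,Ag\rangle\leq\int g^2(AW/W)\,\d\Pi\leq q\Vert g\Vert^2+C\int_{\X_h}g^2\,\d\Pi$. This is \eqref{eq: lyap}. \qed
\end{proof}

From now on $h$ is fixed. Let $\kappa_h$ be the supremum \eqref{eq: kappa} restricted to patterns with at most $h$ jumps, with $\sup\emptyset=0$.

Routes can be arbitrarily long and can use arbitrarily large grids, so we need to reduce them to a finite family. Along a route, each gap has a set of \emph{ancestors} among the initial gaps. An initial gap is its own ancestor, pieces inherit the set, and a merged gap gets the union of the sets. The weight of a gap is the least initial weight of its ancestors. In any realization a gap is covered by the closures of its ancestors, so
\begin{equation}\label{eq: anc}
 |I|\leq\sum_{I_0\text{ ancestor of }I}|I_0|.
\end{equation}
This bound does not depend on the length of the route. A \emph{base} of a pattern is a set $\Lambda$ of gaps, one from each segment.

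\begin{lemma}\label{lem: finite}
Assume {\rm(Irr)}. For every pattern $\omega$ and base $\Lambda$ there is a finite family of routes with the following property. For each weighting $w$ which vanishes on $\Lambda$, all routes of the family carry $w$ to zero, and the least of their heights is $B(\omega,w)$. Consequently $\kappa_h$ is finite and rational.
\end{lemma}
\begin{proof}
Say that a route \emph{clears} $(\omega,\Lambda)$ if every final gap has an ancestor in $\Lambda$. Such a route exists. Indeed, take $x\in\Delta_\omega$ whose gaps outside $\Lambda$ have total length less than $\delta$. By Lemma \ref{lem: small}, applied with a smaller value of $\delta$, some realization leads from $x$ to $G_\delta$. By \eqref{eq: anc} its route clears $(\omega,\Lambda)$.

Let $w$ vanish on $\Lambda$. A clearing route carries $w$ to zero. Conversely, suppose that a route carries $w$ to zero and ends at $\omega'$. Choose a base $\Lambda'$ of $\omega'$ made of gaps with an ancestor in $\Lambda$, and append a route which clears $(\omega',\Lambda')$. The result clears $(\omega,\Lambda)$ and has the same height. So $B(\omega,w)$ is the infimum of the heights of clearing routes.

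Encode the initial pattern and each grid of a route by the vector $(N_\sigma)_\sigma$, where $N_\sigma$ counts the gaps with ancestor set $\sigma$. The energy is then $\sum_\sigma N_\sigma\min_{I\in\sigma}w_I$. A route becomes a finite sequence of vectors in $\mathbb N^d$, with $d$ depending only on $\omega$. Write $\rho\preceq\rho'$ if the sequence $\rho$ is dominated, term by term and coordinatewise, by a subsequence of $\rho'$. In that case the height of $\rho$ is at most that of $\rho'$, for every $w$. By the lemmas of Dickson and Higman \citep{Higman}, any set of finite sequences in $\mathbb N^d$ has a finite subset such that each member of the set is $\succeq$ some member of the subset. Applied to the clearing routes, this gives the required family.

Thus, on the simplex $\{w\geq0:w|_\Lambda=0,\ |w|=1\}$, the function $B(\omega,\cdot)$ is built from the coordinates by finitely many sums, minima and maxima. It is linear with integer coefficients on each cell of a finite subdivision into rational polytopes, so its maximum is rational. As $B$ is positively homogeneous and finitely many pairs $(\omega,\Lambda)$ enter $\kappa_h$, the last claim follows. \qed
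\end{proof}

The counterpart of energy for an actual grid is
\[
 H(T)=\sum_I\log\frac1{|I|},\qquad H(x)=H(J(x)).
\]
It is nonnegative and increases when points are added. For $0<\theta<1$ and $D\geq1$, the bound \eqref{eq: dens} and Dirichlet's integral give, in stationarity,
\begin{equation}\label{eq: moment}
 \Ex\big(D^{|T|}e^{\theta H(T)}\big)\leq\sum_n\prod_{j=1}^k\frac{C^{n_j+1}\,\Gamma(1-\theta)^{n_j+1}}{\Gamma((n_j+1)(1-\theta))}<\infty.
\end{equation}
This yields the lower bound.

\begin{proposition}\label{pr: lower}
Assume {\rm(Irr)} and let $B=B(\omega,w)>|w|>0$. For $\Pi$-almost every $X$,
\[
 \liminf_{m\to\infty}\frac{\log\tv{A^m(X,\cdot)-\Pi}}{\log m}\geq-\frac{|w|}{B-|w|}.
\]
\end{proposition}
\begin{proof}
By Lemma \ref{lem: finite}, $B$ is finite. Let $D$ be the number of gaps of $\omega$, and put
\[
 E_\eps=\{x\in\Delta_\omega:|I|\leq\eps^{w_I}\text{ for all gaps }I\},\qquad0<\eps\leq1.
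\]
Choose a base on which $w$ vanishes. The lengths of the other gaps are coordinates on $\Delta_\omega$, and $E_\eps$ contains a box with sides $c\eps^{w_I}$. Hence $\Pi(E_\eps)\geq c\eps^{|w|}$.

Consider any realization which starts in $E_\eps$. By \eqref{eq: anc}, every gap along it satisfies $|I|\leq D\eps^{w_I}$, where $w_I$ is the carried weight. Fix $\delta$. If $\eps$ is small and the realization ends in $G_\delta$, all final weights must vanish. Then one of its grids has energy at least $B$, and for this grid
\[
 D^{|T|+k}e^{H(T)}\geq\eps^{-B}.
\]
Fix $\theta\in(0,1)$. Reversibility, a union bound over the $m$ grids and \eqref{eq: moment} show that the stationary chain satisfies
\begin{equation}\label{eq: flux}
 \int_{G_\delta}A^m(x,E_\eps)\,\Pi(\d x)=\Pr(X_0\in E_\eps,\,X_m\in G_\delta)\leq Cm\eps^{\theta B}.
\end{equation}

Let $\xi>1/(B-|w|)$, choose $\theta$ with $\xi(\theta B-|w|)>1$, and put $\eps=m^{-\xi}$. By \eqref{eq: flux} and Markov's inequality,
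\[
 \Pi\{x\in G_\delta:A^m(x,E_\eps)>\tfrac12\Pi(E_\eps)\}\leq Cm^{1-\xi(\theta B-|w|)}.
\]
The right side is summable over powers of two. So for almost every $x\in G_\delta$ we have $\tv{A^m(x,\cdot)-\Pi}\geq cm^{-\xi|w|}$ for all large powers of two $m$. The distance is nonincreasing in $m$, so this extends to all large $m$. Let $\xi\downarrow1/(B-|w|)$ and $\delta\downarrow0$ along sequences. \qed
\end{proof}

For the upper bounds we follow routes in a particular way. A realization is \emph{balanced} if, whenever a move inserts $j$ points in a gap $I$, each of the $j+1$ pieces has length at least $|I|/(2j+2)$. The permitted positions have volume $(|I|/2)^j/j!$.

\begin{lemma}\label{lem: move}
Fix a move $(n,S,S')$ from $\omega$ to $\omega'$ and a semialgebraic set $E\subseteq\Delta_\omega$. Let $\widetilde E\subseteq\Delta_n$ and $E'\subseteq\Delta_{\omega'}$ be the sets of grids and of results of its balanced realizations from $E$. Suppose that $H\leq b$ on $\widetilde E$, where $b\geq1$. Then for all bounded $g$,
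\[
 \int_Eg^2e^H\,\d x\leq Ce^b\Dir(g)+Cb^C\int_{E'}g^2e^H\,\d x,
\]
with $C$ independent of $E$ and $b$.
\end{lemma}
\begin{proof}
The sets $\widetilde E$ and $E'$ are again semialgebraic, hence measurable. Inserting $j$ points in a gap $I$ multiplies $e^H$ by at least $|I|^{-j}$, and the balanced positions have volume $c|I|^j$. Therefore
\begin{align*}
 \int_Eg^2e^H\,\d x&\leq C\int_{\widetilde E}g(T,S)^2e^{H(T)}\,\d T\\
 &\leq Ce^b\Dir(g)+C\int_{\widetilde E}g(T,S')^2e^{H(T)}\,\d T,
\end{align*}
where the second line uses (M2). In the last integral we integrate out the deleted points one at a time. All gaps of grids in $\widetilde E$ have length at least $e^{-b}$. If the two neighbours of a deleted point are at distance $d\leq1$, that point contributes at most
\[
 \int_{\{e^{-b}\leq t\leq d-e^{-b}\}}\frac{\d t}{t(d-t)}\leq\frac{2b}{d}.
\]
This is $2b$ times the factor of the merged gap in $e^H$, and the lemma follows. \qed
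\end{proof}

\begin{proposition}\label{pr: wpi}
Assume {\rm(Irr)} and let $a>0$ satisfy $a\kappa_h<1$. For all bounded $f$ and all $z\geq1$,
\begin{equation}\label{eq: wpi}
 \Var f\leq Cz\,\Dir(f)+Cz^{-a}\Vert f\Vert_\infty^2.
\end{equation}
\end{proposition}
\begin{proof}
Given $x\in\X_h$, let $\Lambda$ consist of a longest gap from each segment. Put $w_I=0$ on $\Lambda$ and $w_I=\log(1/|I|)$ elsewhere. Then $|w|\leq H(x)$, and every gap satisfies
\begin{equation}\label{eq: long}
 |I|\geq ce^{-w_I}.
\end{equation}
Let $\rho(x)$ be a route of least height in the family given by Lemma \ref{lem: finite}. All ties are broken in a fixed order. The height of $\rho(x)$ is at most $(1+\kappa_h)H(x)$, and $\rho(x)$ takes finitely many values on $\X_h$.

Inequality \eqref{eq: long} is preserved by merging. It is preserved by balanced insertion after decreasing $c$. So it holds with one constant along all balanced realizations of the routes $\rho(x)$. Consequently these realizations end in one set $G=G_\delta$, and their grids satisfy
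\[
 H(T)\leq(1+\kappa_h)H(x)+C.
\]

Put $g=f-\Pi_Gf$. For an integer $y\geq1$, let $E$ be the set of $x\in\X_h$ with a given pattern, a given value of $\rho(x)$, and $y-1\leq H(x)<y$. It is defined by inequalities between products of gap lengths, so it is semialgebraic. Apply Lemma \ref{lem: move} to the successive moves of the route, with $b=(1+\kappa_h)y+C$. The last set lies in $G$, where $H$ is bounded and \eqref{eq: local} applies by Lemma \ref{lem: small}. We obtain
\[
 \int_Eg^2\,\d\Pi\leq Ce^{-y}\int_Eg^2e^H\,\d x\leq Cy^Ce^{\kappa_hy}\Dir(f).
\]
Sum over patterns, routes and all levels up to $y$. By \eqref{eq: moment}, $\Pi(H\geq y)\leq Ce^{-\theta y}$ for each $\theta\in(0,1)$. Thus \eqref{eq: lyap} gives
\[
 \Var f\leq\Vert g\Vert^2\leq Cy^Ce^{\kappa_hy}\Dir(f)+Ce^{-\theta y}\Vert f\Vert_\infty^2.
\]
Take $\theta\in(a\kappa_h,1)$ and $y=1+\lfloor(a/\theta)\log z\rfloor$. \qed
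\end{proof}

Inequality \eqref{eq: wpi} gives decay of variances by a standard argument; see \citet[Section 2]{ALPW}. We include it because we also apply it to a killed kernel, in order to pass to point starts without losing in the exponent.

\begin{proposition}\label{pr: upper}
Under the assumptions of Proposition \ref{pr: wpi},
\[
 \int\tv{A^m(x,\cdot)-\Pi}\,\Pi(\d x)\leq Cm^{-a}.
\]
\end{proposition}
\begin{proof}
Suppose that a nonincreasing sequence $v_j\in[0,1]$ satisfies
\begin{equation}\label{eq: nash}
 v_j\leq Cz(v_j-v_{j+1})+Cz^{-a}\quad\text{for all }z\geq1,
\end{equation}
where $C\geq1$. While the terms are positive, the choice $z=(2C/v_j)^{1/a}$ gives $v_j-v_{j+1}\geq cv_j^{1+1/a}$. By convexity $v_{j+1}^{-1/a}\geq v_j^{-1/a}+c/a$, and so $v_j\leq Cj^{-a}$.

Let $|f|\leq1$. Since $A$ is positive, $\Dir(f)\leq\Var f-\Var(Af)$. By \eqref{eq: wpi}, $v_j=\Var(A^jf)$ satisfies \eqref{eq: nash}. Fix $G=G_\delta$. Reversibility and the Cauchy--Schwarz inequality give
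\[
 |\Pi_GA^{2j}f-\Pi f|\leq\frac{\sqrt{\Var(A^j\Ind_G)\Var(A^jf)}}{\Pi(G)}\leq Cj^{-a}.
\]
Hence $\tv{\Pi_GA^j-\Pi}\leq Cj^{-a}$.

Take $m_0$ and $\beta\leq1/2$ from Lemma \ref{lem: small}, and define the substochastic kernel $Mf=A^{m_0}f-\beta\,\Ind_G\,\Pi_Gf$. The subtracted operator is $\beta$ times an orthogonal projection. So $M$ is self-adjoint with spectrum in $[-1/2,1]$, and
\[
 \Vert f\Vert^2-\Vert Mf\Vert^2\geq\tfrac12\langle f,f-Mf\rangle\geq\tfrac12\Dir(f)+\tfrac12\beta\,\Pi(G)(\Pi_Gf)^2.
\]
Also $\Vert f\Vert^2\leq C\Var f+2(\Pi_Gf)^2$, because $(\Pi f-\Pi_Gf)^2\leq\Var f/\Pi(G)$. Together with \eqref{eq: wpi}, these inequalities show that $v_j=\Vert M^j1\Vert^2$ satisfies \eqref{eq: nash}. Since $\int M^{2j}1\,\d\Pi=v_j$ and $M^j1$ decreases in $j$, we get $\int M^j1\,\d\Pi\leq Cj^{-a}$.

Finally, $A^{m_0j}(x,\cdot)-M^j(x,\cdot)$ is a nonnegative combination of measures $\Pi_GA^i$, $i\geq0$, with total mass $1-M^j1(x)$. Therefore
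\[
 \tv{A^{2m_0j}(x,\cdot)-\Pi}\leq M^j1(x)+\tv{\Pi_GA^{m_0j}-\Pi}.
\]
Integrate over $x$ and use monotonicity in $m$. \qed
\end{proof}

It remains to treat the geometric case. A move or a route is \emph{free} for a weighting if it inserts points only in gaps of weight zero. Consider the following condition.
\begin{itemize}
\item[(Fr)] Every weighting with values in $\{0,1\}$ is carried to zero by a free route.
\end{itemize}

\begin{proposition}\label{pr: geom}
Assume {\rm(Irr)}. If $\kappa=0$, then {\rm(Fr)} holds. If {\rm(Fr)} holds, then so does the bound in Theorem \ref{th: main}(b), and $\Var f\leq C\Dir(f)$ for all $f\in L^2(\Pi)$.
\end{proposition}
\begin{proof}
Let $\kappa=0$. We prove (Fr) by induction on the integer $|w|$. If $w\neq0$, Lemma \ref{lem: finite} gives a route of height $|w|$ which carries $w$ to zero. Follow it up to and including the first move after which the energy is below $|w|$. Each of these moves starts at energy $|w|$, so none of them inserts a point in a gap of weight one. Now apply the induction hypothesis.

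Assume (Fr). For $x\in\X_h$, give weight zero to a longest gap in each segment and weight one to the others. Fix a free route to zero for each of the finitely many weighted patterns that arise. Along balanced realizations of these routes, all gaps of weight zero have length at least some $\delta>0$. By (M1), the chain follows such a realization with probability at least $c$, and it then ends in $G=G_\delta$. The lengths of the routes can be made equal by holding. With Lemma \ref{lem: small}, this gives $A^{m_1}(x,\cdot)\geq c\,\Pi_G$ for some $m_1$ and all $x\in\X_h$. Thus $\X_h$ is a small set, and \eqref{eq: local} and \eqref{eq: lyap} give $\Var f\leq C\Dir(f)$.

By Lemma \ref{lem: small} the chain is $\Pi$-irreducible and aperiodic. For such a chain, a finite function $W\geq1$ with $AW\leq qW+C\,\Ind_F$, where $q<1$ and $F$ is small, yields $\tv{A^m(x,\cdot)-\Pi}\leq CW(x)\gamma^m$ for some $\gamma<1$ and all $x$ \citep[Theorem 15.0.1]{MT}. Lemma \ref{lem: drift} provides this function. \qed
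\end{proof}

\begin{proofmain}
Part (a) is Lemma \ref{lem: red}, and part (b) is Proposition \ref{pr: geom}. For (c), put $\ell_m(X)=\log\tv{A^m(X,\cdot)-\Pi}/\log m$. Apply Proposition \ref{pr: lower} along a sequence of weighted patterns approaching the supremum \eqref{eq: kappa}. This gives $\liminf\ell_m\geq-1/\kappa$ almost everywhere, where $1/\infty=0$.

If $0<a'<a$ and $a\kappa_h<1$, Proposition \ref{pr: upper} shows that $\sum_j2^{ja'}\tv{A^{2^j}(X,\cdot)-\Pi}$ is integrable, hence finite almost everywhere. By monotonicity, $\limsup\ell_m\leq-1/\kappa_h$ almost everywhere, where $1/0=\infty$. The two bounds force $\kappa\leq\kappa_h$. So $\kappa=\kappa_h$, which is finite and rational by Lemma \ref{lem: finite}, and $\ell_m\to-1/\kappa$. \qed
\end{proofmain}

\begin{remark}
If all states are lazy, one move can build any pattern inside the gaps of a base and delete all old jumps. So (Irr) holds and $\kappa=0$, which recovers the theorem of \citet{MN15}.
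\end{remark}

\begin{remark}
\citet{MN15} point out that zeros of the likelihood make their proof harder. When some states are saturated, such zeros are necessary for case (c). Indeed, let all $L_j$ be positive. If $\nu$ charges a lazy state, every pattern can move without insertions to the constant pattern at that state, and we are in case (b). Otherwise the first jump in the first segment is frozen, and we are in case (a).
\end{remark}

\section{Explicit exponents}\label{sec:examples}

Suppose first that states $y_0,\ldots,y_k$ are observed without noise, so that $L_j(s)=\Ind(s=y_j)$ for all $j\in[0:k]$. Let $d_j$ be the length of a shortest path from $y_{j-1}$ to $y_j$ in the directed graph of $Q$. Let $F_j$ be the set of $i\in[0:d_j]$ such that some shortest path is at a lazy state after $i$ steps.

\begin{theorem}\label{th: exact}
In the setting of Theorem \ref{th: main}, let the observations at $u_0,\ldots,u_k$ be noiseless. Case (a) occurs if and only if some $y_j$ is saturated. If all $y_j$ are lazy, case (b) occurs when $F_j=[0:d_j]$ for every $j$. Otherwise case (c) occurs, with
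\[
 \alpha=\min\{|F_j|:F_j\neq[0:d_j]\}\geq2.
\]
\end{theorem}
\begin{proof}
Let $y_j$ be saturated, and take a pattern with a jump in a segment adjacent to $u_j$. No point can be inserted between $u_j$ and the nearest jump in that segment, and this jump cannot become virtual. It is frozen, so (Irr) fails.

Let all $y_j$ be lazy. Moves act on the segments independently, so consider one segment, with ends $y,y'$, and drop the index $j$. Call a pattern \emph{short} if it follows a shortest path. Every pattern can move to every short pattern without insertions, by waiting at $y$ at the superfluous points. This does not increase the energy. Number the gaps of a short pattern $0,\ldots,d$, and note that $0,d\in F$.

For $i\in F$ we can \emph{rebuild in gap $i$} as follows. Switch to a shortest path which is lazy in this gap and insert $d$ points there. Then choose a skeleton which waits at $y$ at the old points on the left, follows a shortest path at the new points, and waits at $y'$ at the old points on the right. All old jumps are deleted, so (Irr) holds by Lemma \ref{lem: red}.

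Let $w$ be a weighting of a short pattern, and let $v=\min_{i\in F}w_i$ be attained at $i$. We claim that
\begin{equation}\label{eq: short}
 B(\omega,w)\leq|w|+v.
\end{equation}
If $v=0$, rebuilding in gap $i$ is free and makes all weights zero. If $v>0$, then $w_z=0$ for some $z\notin F$. Suppose that $z<i$; the other case is symmetric. Using a path which is lazy in gap $i$, insert one point there, and delete the first point by waiting at $y$. The energy rises by $v$ and then falls by $\max(w_0,w_1)\geq v$. In the new short pattern gap $i$ still has weight $v$, and gap $z-1$ has weight zero. Repeat until the least weight on $F$ falls below $v$. This happens at the latest when the zero reaches $F$. Then start again with the new value of $v$. All weights that occur are among the initial ones, so eventually $v=0$. This proves \eqref{eq: short}.

If $F=[0:d]$, then $v=0$. In general $v\leq|w|/|F|$. Treating the segments one after another, we find that $\kappa$ is at most the largest $1/|F_j|$ with $F_j\neq[0:d_j]$, and that it is zero if there is no such $j$.

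Conversely, let $F_j\neq[0:d_j]$. Take a short pattern in segment $j$, give weight one to the gaps in $F_j$, and give weight zero to all other gaps. Until a point is inserted in this segment, its skeleton remains a shortest path and none of its points can be deleted. The first insertion must fall in a gap from $F_j$. Hence $B\geq|F_j|+1$ and $\kappa\geq1/|F_j|$. \qed
\end{proof}

For example, take the walk on the path $0,1,2$ with unit intensities, observed to go from $0$ to $2$. The sampler is geometrically ergodic for every $\lambda>2$, and it converges at the rate $m^{-2+o(1)}$ for $\lambda=2$. A partial observation can make the convergence much slower.

\begin{theorem}\label{th: all}
Let $l,r\geq1$ be integers. Let $Q$ be any irreducible birth and death matrix on $[0:l+r]$ with $Q(l)>Q(s)$ for all $s\neq l$, and let $R\equiv\qmax$. Suppose that $X(0)=0$ and that the only observation is $X(1)\in\{l,l+r\}$. Then case (c) occurs, with $\alpha=l/r$. Moreover, for $f(X)=\Ind(X(1)=l)$ the stationary chain satisfies
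\begin{equation}\label{eq: cov}
 {\rm Cov}(f(X_0),f(X_m))\geq cm^{-l/r},\qquad m\geq1.
\end{equation}
In particular, if $l\leq r$, the sample averages of $f$ have infinite asymptotic variance.
\end{theorem}
\begin{proof}
There is one segment, and $l$ is the only saturated state. By waiting at $0$, every pattern can move without insertions to $\omega=(0,1,\ldots,l)$. Let $w$ be a weighting of $\omega$, and let $v=\min_{i<l}w_i\leq|w|/l$ be attained at $i$. Insert $r$ points in gap $i$ and choose the skeleton $(0,1,\ldots,l+r)$. The energy is now $|w|+rv$.

Some gap with a lazy state now has weight zero. If $v=0$, it is gap $i$. If $v>0$, it is the last gap, whose state is now $l+r$. Rebuilding in this gap, as in the previous proof, deletes all old jumps and makes all weights zero at no further cost. So (Irr) holds and $\kappa\leq r/l$.

For the opposite bound take $w=(1,\ldots,1,0)$ on $\omega$. As long as the skeletons end at $l$, the last gap is neither cut nor merged, and all other gaps have weight one. A route to zero must therefore use a skeleton ending at $l+r$. The first grid on which it does so has at least $l+r$ points, and hence energy at least $l+r$. Since $|w|=l$, we get $\kappa=r/l$.

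To prove \eqref{eq: cov}, let $U$ be the set of trajectories equal to $l$ on $[\eps,1]$. Then $\Pi(U)\geq c\eps^l$. A step from $U$ uses a grid contained in $[0,\eps]$, and it can leave $U$ only if this grid has at least $l+r$ points. By \eqref{eq: dens},
\[
 \Pr(X_0\in U,\,X_m\notin U)\leq m\sum_{N\geq l+r}\frac{C^{N+1}\eps^N}{N!}\leq Cm\eps^{l+r}.
\]
Take $\eps=c_0m^{-1/r}$, with $c_0$ so small that this is at most $\frac12(1-\Pi f)\Pi(U)$. Put $\bar f=f-\Pi f$. Since $f=1$ on $U$, we have $\langle\Ind_U,A^m\bar f\rangle\geq\frac12(1-\Pi f)\Pi(U)$. The Cauchy--Schwarz inequality for the positive operator $A^m$ gives
\[
 \langle\bar f,A^m\bar f\rangle\geq\frac{\langle\Ind_U,A^m\bar f\rangle^2}{\langle\Ind_U,A^m\Ind_U\rangle}\geq c\,\Pi(U)\geq cm^{-l/r}.
\]
If $l\leq r$, these covariances are not summable. \qed
\end{proof}

\section{Uniformization rates above $\qmax$}\label{sec:near}

We return to the setting of \citet{MN15}. Let $A_\lambda$ and $\Dir_\lambda$ correspond to $R\equiv\lambda$, and let $\gap(\lambda)=\inf\Dir_\lambda(f)/\Var f$, the infimum being over nonconstant $f\in L^2(\Pi)$. The symbols $A$ and $\Dir$, the moves, and the cases (a)--(c) now refer to $R\equiv\qmax$.

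\begin{theorem}\label{th: gap}
In the setting of Theorem \ref{th: main}, if case (b) occurs for $R\equiv\qmax$, then $\inf_{\lambda\geq\qmax}\gap(\lambda)>0$. In cases (a) and (c) there is a constant $C$, depending on the model and the data, such that
\[
 \gap(\lambda)\leq C(\lambda-\qmax)\quad\text{for all }\lambda>\qmax.
\]
\end{theorem}
\begin{proof}
Put $\eta=\lambda-\qmax$. The grid of $A_\lambda$ can be generated as $T\cup V^0$, where $T$ is the grid of $A$ and $V^0$ is an independent Poisson process with intensity $\eta$. Hence
\[
 \Dir_\lambda(f)\geq\Ex\,\Var(f(X)\mid T,V^0)=\Dir(f),
\]
and case (b) follows from Proposition \ref{pr: geom}.

In the other cases we may assume $\eta\leq1$. We have $\Pr(V^0\neq\emptyset)\leq\eta$. The exponential factor in \eqref{eq: joint} is now constant and can be omitted. On a grid $T$ produced by $A$, replacing $K$ by $K+\eta\,{\rm Id}$ changes the unnormalized probabilities of the skeletons by at most $\eta C^{|T|+1}$ in total, while their sum is at least $C^{-|T|-1}$. The number of virtual jumps has bounded exponential moments, so $\tv{A_\lambda(x,\cdot)-A(x,\cdot)}\leq\eta C^{W(x)}$. Testing with an indicator, we get for $0<\Pi(U)\leq1/2$
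\begin{equation}\label{eq: cond}
 \gap(\lambda)\leq\frac{2}{\Pi(U)}\int_U\big(A(x,U^c)+\eta C^{W(x)}\big)\Pi(\d x).
\end{equation}
In case (a), take $U$ from Theorem \ref{th: main}.

In case (c), condition (Fr) fails by Proposition \ref{pr: geom}. Among the weighted patterns which violate it, let $\mathcal K$ consist of those with the least energy, say $a\geq1$. Let $U_\eps$ be the set of $x$ for which there is $(\omega,w)\in\mathcal K$ such that $x\in\Delta_\omega$ and the $a$ gaps of weight one have lengths at most $\eps$.

A free move from $\mathcal K$ leads to a weighted pattern which still violates (Fr), and it does not raise the energy. By minimality it leads to $\mathcal K$ and merges no gap of weight one. So the chain can leave $U_\eps$ only by inserting a point in one of these gaps, and $A(x,U_\eps^c)\leq a\qmax\eps$ on $U_\eps$.

As in Proposition \ref{pr: lower}, $\Pi(U_\eps)\geq c\eps^a$. For a type $n$ with $N$ points, the gaps of weight one can be chosen in at most $2^{N+k}$ ways. For each choice, the grids in which these gaps have lengths at most $\eps$ have volume at most $\eps^aN^a/\prod_jn_j!$. Summing over $n$ and using \eqref{eq: dens} gives $\int_{U_\eps}C^W\,\d\Pi=O(\eps^a)$. In particular $\Pi(U_\eps)\leq1/2$ for small $\eps$. Now \eqref{eq: cond} gives $\gap(\lambda)\leq C(\eps+\eta)$, and we let $\eps\downarrow0$. \qed
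\end{proof}

\begin{remark}
Suppose that $\tv{A_\lambda^m(X,\cdot)-\Pi}\leq\gamma^mM(X)$ for a finite measurable function $M$, as in \citet{MN15}. For a bounded $f$ of mean zero which is supported where $M$ is bounded, $\langle f,A_\lambda^mf\rangle=O(\gamma^m)$. The spectral measure of $f$ therefore lies in $[0,\gamma]$. Such functions are dense among those of mean zero, so $\gap(\lambda)\geq1-\gamma$. Thus in cases (a) and (c) every valid geometric rate satisfies $\gamma\geq1-C(\lambda-\qmax)$, whatever the function $M$.
\end{remark}

\end{document}
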